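\documentclass[10pt, reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{mathpazo}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\Om}{\Omega}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\ck}{\mathcal{K}}
\newcommand{\e}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title[Mean-field diffusions and the running maximum]{Existence and non-existence for diffusions of mean-field type interacting through the running maximum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{60H10, 60J65, 34G20}
\keywords{mean-field, weak solution, running maximum, total variation, Peano's theorem, Osgood condition}

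\begin{abstract}
We consider one-dimensional Brownian motion with a bounded path-dependent drift which depends on the law of the running maximum, with a concave modulus of continuity $\omega$ in total variation, uniformly in time and path. We prove that all such equations have a weak solution if and only if $\int_0^1 \omega(r)^{-1}dr=\infty$. For the joint law of the position and the maximum the condition is $\int_0^1 r\,\omega(r)^{-2}dr=\infty$. The same conditions characterize uniqueness. In particular, Peano's theorem fails for a bounded, jointly continuous drift which is H\"older continuous in the law of the maximum, whereas it holds for drifts depending on the law of the position.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

We study how much continuity in the law is needed for a stochastic differential equation (SDE) of mean-field type to have a weak solution, when the interaction goes through a functional of the past. The equation is
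\begin{equation}\label{sde}
dx_t=b(t,x_.,Q\circ\phi_t^{-1})\,dt+\sigma(t,x_.)\,dW^Q_t ,
\end{equation}
where the unknown $Q$ is the law of $x$, $W^Q$ is a Brownian motion under $Q$, $\sigma$ is invertible, and $\phi_t=\phi(t,x_.)$ is an adapted process which we call the \emph{statistic}.

Djehiche and Hamad\`ene \cite{DH} build their control problems and games on this equation. They prove that it is well posed for $\phi_t=x_t$ when $b$ is Lipschitz in the law for the total variation norm $\|\cdot\|$. In their Remark 3.2 they observe that the proof does not depend on the statistic, and they propose as an example the running maximum
$$
M_t:=\sup_{0\le r\le t}x_r .
$$
We ask whether the choice of the statistic is still immaterial beyond the Lipschitz case. In particular, does continuity of $b$ in the law of $M_t$ give a solution, as in Peano's theorem?

The answer to both questions is negative, and we find the exact point at which existence is lost. Take $\sigma=1$ in dimension one, $x_0=0$, and a concave modulus of continuity $\omega$. Consider all bounded drifts such that, for every time $t$ and path $w$,
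\begin{equation}\label{modulus}
|b(t,w,\mu)-b(t,w,\nu)|\le\omega(\|\mu-\nu\|).
\end{equation}
For $p=1,2$, introduce the condition
\begin{equation}\tag{O$_p$}
\int_0^1\frac{r^{p-1}}{\omega(r)^p}\,dr=\infty .
\end{equation}
Thus (O$_1$) is Osgood's condition and (O$_2$) is stronger. If $\omega(r)=r(\log\frac1r)^\beta$ near zero, they read $\beta\le1$ and $\beta\le\frac12$. Theorems \ref{peano} and \ref{main} give the following picture.
\begin{center}
\medskip
\begin{tabular}{l|l}
statistic & all these equations have a solution\\ \hline
$x_t$ & for every $\omega$\\
$M_t$ & if and only if (O$_1$) holds\\
$(x_t,M_t)$, or the stopped path $x_{\cdot\wedge t}$ & if and only if (O$_2$) holds
\end{tabular}
\medskip
\end{center}
In the last two lines the same conditions are necessary and sufficient for uniqueness. For example, there is a bounded and jointly continuous function $B$, H\"older in the law of every order less than one, such that
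$$
dx_t=B(t,M_t,Q\circ M_t^{-1})\,dt+dW^Q_t,\qquad x_0=0,
$$
has no weak solution on any interval $[0,\tau]$, $\tau>0$. A bounded log-Lipschitz drift always yields a solution if it depends on the law of $x_t$, or on the law of $M_t$, but it may yield none if it depends on their joint law.

Well-posedness under a Lipschitz condition in total variation is also proved by Jourdain \cite{Jou} and, for the law of the stopped path, by Lacker \cite[Theorem 2.3]{Lac}. The existence results closest to our question are of two kinds. Lacker \cite[Theorem 2.4]{Lac}, following Carmona and Lacker \cite{CL}, allows the law of the stopped path but requires continuity for setwise convergence. Zhao \cite{Zha} requires only continuity in total variation, but for coefficients depending on the current position and its law. Our results show that these two theorems have no common extension to path laws and total variation, even for H\"older drifts. Conditions of Osgood type in Wasserstein metrics appear as sufficient conditions in \cite{BMP} and \cite{GHM}. The counterexamples in \cite{Zha} and in the recent paper \cite{BNP} concern uniqueness and use a law-dependent diffusion coefficient. We know of no earlier example of non-existence with additive Brownian noise and a bounded drift that is continuous in total variation.

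Our approach is the following. That (O$_2$) is sufficient for every statistic is a routine consequence of the entropy estimate of \cite{Lac}. That (O$_1$) is sufficient for the maximum comes from a gain: changing the drift by $\e$ during the last $h$ units of time moves the law of $M_t$ by $O(\e h)$, where the entropy estimate gives $O(\e\sqrt h)$. The reason is that the maximum seldom moves. For the same reason the noise does not smooth its law, and a rapidly oscillating function of $M_t$ inserted in the drift can be read back from the law at a later time. We use this to make any solution perform infinitely many steps of a recursion before any positive time, and we design the recursion so that this is impossible.

The model for such a statement is the failure of Peano's theorem in Banach spaces, due to Dieudonn\'e \cite{Die} and Godunov \cite{God}. Shkarin \cite{Shk} proved that Osgood's condition is sharp for existence in a large class of such spaces. These examples do not transfer directly, because \eqref{modulus} bounds a supremum norm in terms of an $L^1$ norm. Over a probability space, a bounded linear map from $L^1$ to $L^\infty$ has a bounded kernel, so it cannot even shift an orthonormal sequence. The main step of the paper is a nonlinear substitute for Kakutani's shift map \cite{Kak} which is Lipschitz from $L^1$ to $L^\infty$. It borrows randomly signed partitions from the theory of metric embeddings \cite{Rao,LN}, together with McShane's extension formula \cite{McS}.

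Section \ref{prelim} fixes the framework. Section \ref{exist} contains the existence results; those for the position and for an arbitrary statistic allow any dimension, a path-dependent $\sigma$ and a drift of linear growth, as in \cite{DH}. The recursion is constructed in Section \ref{recursion} and the equations without solution in Section \ref{nonexist}.

\section{Preliminaries}\label{prelim}

We write $x$ for the coordinate process on $\Om:=\mathcal C([0,T];\R^d)$, $(\F^0_t)$ for its filtration, and $|w|_t:=\sup_{r\le t}|w_r|$. The value of the constant $C$ varies between occurrences. On the diffusion coefficient we make the assumption of \cite{DH}.
\begin{itemize}
\item[(A1)] The map $\sigma:[0,T]\times\Om\to\R^{d\times d}$ is $(\F^0_t)$-progressively measurable with invertible values, and for some $\alpha\ge0$,
\begin{gather*}
|\sigma(t,w)-\sigma(t,w')|\le C|w-w'|_t,\\
|\sigma(t,w)|\le C(1+|w|_t),\qquad |\sigma^{-1}(t,w)|\le C(1+|w|_t^\alpha).
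\end{gather*}
\end{itemize}
Let $P$ be the law under which $dx_t=\sigma(t,x_.)dW_t$, with a fixed initial point and a Brownian motion $W$. Let $E$ be its expectation and $(\F_t)$ the $P$-completed filtration.

For a Polish space $\X$, the set $\Pp(\X)$ of Borel probability measures always carries the complete metric $\|\mu-\nu\|:=\sup_{|\psi|\le1}|\int\psi\,d(\mu-\nu)|$. For $Q,Q'\in\Pp(\Om)$, $D_t(Q,Q')$ is the same distance between their restrictions to $\F^0_t$. A \emph{statistic} is an $(\F^0_t)$-progressively measurable process $\phi$ with values in $\X$. It satisfies $\|Q\circ\phi_t^{-1}-Q'\circ\phi_t^{-1}\|\le D_t(Q,Q')$.

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$. By concavity,
\begin{equation}\label{concave}
\omega(r)\ge\omega(\rho)\min\{1,r/\rho\},\qquad r\ge0,\ \rho>0 .
\end{equation}
A \emph{drift} is a function $b:[0,T]\times\Om\times\Pp(\X)\to\R^d$ such that
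\begin{itemize}
\item[(A2)] $(t,w)\mapsto b(t,w,Q\circ\phi_t^{-1})$ is $(\F^0_t)$-progressively measurable whenever $Q\in\Pp(\Om)$;
\item[(A3)] $|b(t,w,\mu)|\le K(1+|w|_t)$ for some constant $K$.
\end{itemize}
It \emph{has modulus $\omega$} if \eqref{modulus} holds for all $t,w,\mu,\nu$.

Given a progressively measurable $\theta$ with $|\theta_t|\le K(1+|x|_t)$, let $L^\theta$ be the stochastic exponential of $\int\sigma^{-1}\theta\,dW$, and $dP^\theta:=L^\theta_T\,dP$. As recalled in \cite[Section 3]{DH}, $P^\theta$ is a probability measure under which $x$ has drift $\theta$, and each moment $E^\theta[|x|_T^q]$ is bounded uniformly over such $\theta$. Girsanov's formula for the relative entropy and Pinsker's inequality give
\begin{equation}\label{pinsker}
E[L^\theta_T\log L^\theta_T]\le C,\qquad
D_t^2(P^\theta,P^{\theta'})\le E^\theta\Big[\int_0^t|\sigma^{-1}(r,x_.)(\theta_r-\theta'_r)|^2dr\Big].
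\end{equation}
Set $\Phi(Q):=P^\theta$ with $\theta_t=b(t,x_.,Q\circ\phi_t^{-1})$. By Girsanov's theorem, the laws of the weak solutions of \eqref{sde} are the fixed points of $\Phi$. We call them \emph{solutions}, so uniqueness means uniqueness in law. If $b$ has modulus $\omega$, then
\begin{equation}\label{Phi}
D_t^2(\Phi(Q),\Phi(Q'))\le C\int_0^t\omega\big(\|Q\circ\phi_r^{-1}-Q'\circ\phi_r^{-1}\|\big)^2dr .
\end{equation}

We use Osgood's lemma in the following form. Let $\varpi$ be continuous, nondecreasing and positive on $(0,\infty)$, with $\varpi(0)=0$ and $\int_0^1dr/\varpi(r)=\infty$, and let $k\ge0$ be integrable. A bounded measurable $u\ge0$ with $u(t)\le\int_0^tk(r)\varpi(u(r))dr$ for all $t\le T$ is identically zero.

By the \emph{Brownian case} we mean $d=1$, $\sigma=1$, $x_0=0$, so that $x=W$. We then put $Y_t:=M_t-x_t$ and denote by $\gamma_t$ the centered Gaussian density of variance $t$. Under $P$, by the reflection principle, $M_t$ and $Y_t$ are both distributed as $|W_t|$, and
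\begin{equation}\label{reflection}
P(M_t\in dm,\ Y_t\in dy)=-2\gamma_t'(m+y)\,dm\,dy,\qquad m,y>0 .
\end{equation}

\section{Existence beyond the Lipschitz case}\label{exist}

\subsection{The position and arbitrary statistics}
We first show that path dependence of the coefficients is not in itself an obstacle to Peano's theorem. The use of the Schauder--Tychonoff theorem follows \cite{CL,Lac}.

\begin{theorem}[Peano's theorem for the position]\label{peano}
Assume (A1)--(A3) with $\phi_t=x_t$. If $\mu\mapsto b(t,w,\mu)$ is continuous in total variation for each $(t,w)$, then \eqref{sde} has a solution.
\end{theorem}

\begin{proof}
Let $\ck$ be the set of probability densities $L\in L^1(P)$ such that, with $L_t:=E[L|\F_t]$,
$$
E[L\log L]\le C_0,\qquad E|L_t-L_s|\le C_0\sqrt{t-s},\quad 0\le s\le t\le T .
$$
Applying \eqref{pinsker} with $\theta'=\theta1_{[0,s]}$, we can choose $C_0$ so that the density of every $\Phi(Q)$ lies in $\ck$. This set is convex, closed and uniformly integrable in the separable space $L^1(P)$, hence compact and metrizable for the weak topology. It suffices to prove that $\Phi$ is weakly sequentially continuous on $\ck$.

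Let $\pi_{s,t}$ be the conditional law of $x_t$ given $\F^0_s$ under $P$. Krylov's estimate \cite[Chapter 2]{Kry} bounds the expectation of $\int_s^{\tau}f(t,x_t)dt$ by a multiple of $\|f\|_{L^{d+1}}$ for a driftless It\^o process whose diffusion matrix and its inverse are bounded up to the stopping time $\tau\le T$. Apply it under the conditional law of the path given $\F_s^0$, up to the exit times from balls. It shows that $dt\,\pi_{s,t}(dy)$ is a.s.\ absolutely continuous. By Fubini's theorem, for a.e.\ $t$ and all rational $s<t$, we may thus regard $\pi_{s,t}$ as a random variable with values in the unit sphere of $L^1(\R^d)$.

Let $L^n\to L$ weakly in $\ck$, with corresponding measures $Q^n$ and $Q$. For $s,t$ as above, replacing $L^n_t,L_t$ by $L^n_s,L_s$ gives
$$
\|Q^n\circ x_t^{-1}-Q\circ x_t^{-1}\|\le2C_0\sqrt{t-s}+\big\|E[(L^n-L)\pi_{s,t}]\big\|_{L^1(\R^d)} .
$$
The last term tends to zero. This is clear if $\pi_{s,t}$ takes finitely many values. In general, approximate $\pi_{s,t}$ in probability by such variables of norm one and use the uniform integrability of $(L^n-L)$. Letting $s\uparrow t$, we obtain convergence of the marginals in total variation for a.e.\ $t$. Now \eqref{pinsker} and dominated convergence under $\Phi(Q)$ yield $D_T(\Phi(Q),\Phi(Q^n))\to0$.
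\end{proof}

\begin{proposition}\label{general}
Assume (A1)--(A3), with any statistic. If $b$ has a modulus satisfying (O$_2$), then \eqref{sde} has a unique solution.
\end{proposition}

\begin{proof}
The sets $\ck_n:=\Phi^n(\Pp(\Om))$ decrease, and $\Phi$ is continuous by \eqref{Phi}. If the $D_T$-diameter of $\ck_n$ tends to zero, every sequence of iterates converges to a fixed point, and there is only one. Let $u_n(t)$ be the square of the $D_t$-diameter of $\ck_n$. By \eqref{Phi},
$$
u_{n+1}(t)\le C\int_0^t\omega\big(\sqrt{u_n(r)}\big)^2dr .
$$
The decreasing limit of $u_n$ satisfies the same inequality. Since (O$_2$) says that $\int_0^1\omega(\sqrt r)^{-2}dr=\infty$, this limit is zero by Osgood's lemma.
\end{proof}

\subsection{The running maximum}
For the maximum, the $L^2$ norm in time in \eqref{pinsker} can be replaced by an $L^1$ norm.

\begin{lemma}\label{gain}
In the Brownian case, let $\theta,\theta'$ be progressively measurable and bounded by $K$. Suppose that $|\theta_r-\theta'_r|\le\delta(r)$, where $\delta$ is deterministic, bounded and nondecreasing. Then, with $C$ depending only on $K$ and $T$,
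$$
\|P^\theta\circ M_t^{-1}-P^{\theta'}\circ M_t^{-1}\|\le\frac C{\sqrt t}\int_0^t\delta(r)\,dr,\qquad 0<t\le T.
$$
\end{lemma}

\begin{proof}
Write $\theta'-\theta=\delta\eta$ with $|\eta|\le1$. For $\lambda\in[0,1]$, let $P^\lambda$, $E^\lambda$ and $W^\lambda$ be the measure, the expectation and the Brownian motion associated with the drift $\theta+\lambda\delta\eta$. Fix a Borel function $\psi$ with $|\psi|\le1$ and set
$$
J_\lambda(k):=E^\lambda\Big[\psi(M_t)\int_0^tk(r)\eta_r\,dW^\lambda_r\Big],\qquad k\in L^2[0,t].
$$
This linear functional has norm at most one. Differentiating the density in $\lambda$, we find
$$
E^{\theta'}[\psi(M_t)]-E^\theta[\psi(M_t)]=\int_0^1J_\lambda(\delta)\,d\lambda .
$$
On $[0,t]$ we have $\delta=\int_0^\infty1_{\{\delta>a\}}da$, and each nonempty level set is an interval ending at $t$. It is therefore enough to prove that
\begin{equation}\label{lasth}
|J_\lambda(1_{[s,t]})|\le Ch/\sqrt t,\qquad h:=t-s>0 .
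\end{equation}
For $s\le t/2$ this follows from $|J_\lambda(1_{[s,t]})|\le\sqrt h$.

Let $s>t/2$. Given $\F_s$, the integral $\int_s^t\eta\,dW^\lambda$ is centered with variance at most $h$. We may thus subtract $\psi(M_s)$ from $\psi(M_t)$, and the conditional Cauchy--Schwarz inequality gives
$$
|J_\lambda(1_{[s,t]})|\le2\sqrt h\,E^\lambda\big[P^\lambda(M_t>M_s|\F_s)^{1/2}\big].
$$
As the drift is bounded by $K$ and $(z^+)^2/2\ge2z-2$,
$$
P^\lambda(M_t>M_s|\F_s)\le\exp\Big(-\frac{((Y_s-Kh)^+)^2}{2h}\Big)\le Ce^{-2Y_s/\sqrt h}.
$$
Next, $Y_s\ge\sup_{r\le s}(W^\lambda_r-W^\lambda_s-K(s-r))$. By time reversal, the right-hand side is distributed as the maximum over $[0,s]$ of a Brownian motion with drift $-K$. The Cameron--Martin formula and \eqref{reflection} give
$$
P^\lambda(Y_s\le y)\le E\big[1_{\{M_s\le y\}}e^{K(M_s+Y_s)}\big]\le2y\int_0^\infty|\gamma_s'(z)|e^{Kz}dz\le\frac{Cy}{\sqrt s}.
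$$
Hence $E^\lambda[e^{-Y_s/\sqrt h}]=\int_0^\infty e^{-z}P^\lambda(Y_s\le z\sqrt h)\,dz\le C\sqrt{h/s}$, which proves \eqref{lasth}.
\end{proof}

\begin{theorem}[Osgood's theorem for the maximum]\label{osgood}
In the Brownian case, let $\phi_t=M_t$. If $b$ is a bounded drift with a modulus satisfying (O$_1$), then \eqref{sde} has a unique solution.
\end{theorem}

\begin{proof}
With $\ck_n$ as in the proof of Proposition \ref{general}, let
$$
u_n(t):=\sup\big\{\|Q\circ M_r^{-1}-Q'\circ M_r^{-1}\|:\ r\le t,\ Q,Q'\in\ck_n\big\}.
$$
Lemma \ref{gain} with $\delta=\omega(u_n)$ gives $u_{n+1}(t)\le C\int_0^tr^{-1/2}\omega(u_n(r))dr$. By Osgood's lemma, $u_n(T)$ decreases to zero. By \eqref{Phi}, the $D_T$-diameter of $\ck_{n+1}$ is at most $C\omega(u_n(T))$, and we conclude as before.
\end{proof}

\section{A Lipschitz recursion with no infinite past}\label{recursion}

This section does not involve the SDE. We encode finite lists of numbers by bounded functions, and construct Lipschitz maps which read a list from a slightly corrupted code and produce a new list. A recursion that had run for infinitely many steps would produce an infinite list. Throughout, $\|\cdot\|_\infty$ is a supremum over all points.

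\subsection{Encoding}
Let $\cs$ be the set of sequences $s=(s_l)_{l\ge1}$ in $[0,\infty)$ having at least one zero term. Let $\cs_0$ be the countable subset of finitely supported rational sequences, and
$$
\cs^l:=\{s\in\cs:\ s_1,\dots,s_{l-1}>2\},\qquad\cs^1=\cs .
$$
Equip $\Xi:=\{0,1\}^{\mathbb N}$ with the fair coin-tossing measure, and let $\langle\cdot,\cdot\rangle$ be the scalar product of $L^2(\Xi)$. On $\Xi$ choose mutually independent Borel random variables $U_l$, $l\ge1$, uniform on $[0,1]$, and $\e_q$, uniform on $\{-1,1\}$, where $q$ runs over the finite words of nonnegative integers.

Let $G_l:=\{U_l+1,U_l+2,\dots\}$. For $s\in\cs$, let $q_l(s)$ be the number of points of $G_l$ in $[0,s_l]$, and let $k(s)$ be the first $l$ with $q_l(s)=0$. Thus $k(s)$ does not exceed the position of the first zero of $s$. Put $q(s):=(q_1(s),\dots,q_{k(s)}(s))$ and
$$
e_s:=\e_{q(s)}\min\Big\{1,\ \min_{l\le k(s)}2^{l+2}\dist(s_l,G_l)\Big\}.
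$$
This is a Borel function on $\cs\times\Xi$, bounded by one.

\begin{lemma}\label{code}
Let $s,s'\in\cs$.
\begin{itemize}
\item[$(i)$] $\langle e_s,1\rangle=0$ and $\langle e_s,e_s\rangle\ge1/2$.
\item[$(ii)$] If $s_z=0$, then $\|e_s-e_{s'}\|_\infty\le\max_{l\le z}2^{l+2}|s_l-s'_l|$.
\item[$(iii)$] If $s\in\cs^l$ and $\langle e_s,e_{s'}\rangle\ne0$, then $|s_l-s'_l|\le2$.
\end{itemize}
\end{lemma}

\begin{proof}
$(i)$ The signs are independent of the grids, so $e_s$ is centered. The event $\{\dist(s_l,G_l)<2^{-l-2}\}$ has probability at most $2^{-l-1}$. Hence $|e_s|=1$ with probability at least $1/2$.

$(ii)$ The bound is clear at the points of $\Xi$ where $q(s)=q(s')$. Elsewhere, $q_l(s)\ne q_l(s')$ for some $l\le\min\{k(s),k(s')\}\le z$. A point of $G_l$ then lies between $s_l$ and $s'_l$, so that $|e_s|+|e_{s'}|\le2^{l+2}|s_l-s'_l|$.

$(iii)$ By independence of the signs, $q(s)=q(s')$ with positive probability. Since $s\in\cs^l$, we have $k(s)\ge l$, and so $q_l(s)=q_l(s')$ on that event. Each cell of the grid $G_l$ in $[0,\infty)$ has length at most $2$.
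\end{proof}

By $(ii)$, every $s\in\cs^l$ has \emph{approximants} $u\in\cs_0\cap\cs^l$, with $u_l\to s_l$ and $\|e_u-e_s\|_\infty\to0$.

\subsection{Decoding}
A code will be observed through its correlations with the other codes. For $s\in\cs$ and $c\in\ell^\infty(\cs_0)$, define
$$
\hat e_s:=(\langle e_s,e_u\rangle)_{u\in\cs_0}\in\ell^\infty(\cs_0),\qquad \Delta(c,s):=20\|c-\hat e_s\|_\infty .
$$
Lemma \ref{code}$(i)$ and approximation give
$$
\tfrac12-\langle e_s,e_{s'}\rangle\le\|\hat e_s-\hat e_{s'}\|_\infty\le\|e_s-e_{s'}\|_\infty .
$$
Together with Lemma \ref{code}$(iii)$, this shows that
\begin{equation}\label{separation}
s\in\cs^l,\quad\Delta(c,s)+\Delta(c,s')<10\quad\Longrightarrow\quad|s_l-s'_l|\le2 .
\end{equation}
Set
\begin{align*}
\chi(c)&:=\min\Big\{1,\big(2-\inf_{u\in\cs_0}\Delta(c,u)\big)^+\Big\},\\
R_l(c)&:=\sup\big\{u_l-\Delta(c,u):\ u\in\cs_0\cap\cs^l,\ \Delta(c,u)<5\big\},
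\end{align*}
with $R_l(c):=0$ if there is no such $u$. By \eqref{separation}, $R_l(c)$ is finite. The function $\chi$ is $20$-Lipschitz and tests whether $c$ is close to a code. The function $R_l$ reads the $l$-th term.

\begin{lemma}\label{decode}
Let $s\in\cs^l$. On the ball $\{c:\Delta(c,s)<3\}$, the function $R_l$ is $20$-Lipschitz and $s_l-3\le R_l\le s_l+2$.
\end{lemma}

\begin{proof}
Let $c$ be in the ball. By \eqref{separation}, each $u$ in the definition of $R_l(c)$ satisfies $|u_l-s_l|\le2$, which gives the upper bound. Approximants of $s$ give $R_l(c)\ge s_l-\Delta(c,s)>s_l-3$. If $|u_l-s_l|\le2$ and $\Delta(c,u)\ge5$, then $u_l-\Delta(c,u)\le s_l-3$. Therefore
$$
R_l(c)=\sup\big\{u_l-\Delta(c,u):\ u\in\cs_0\cap\cs^l,\ |u_l-s_l|\le2\big\}.
$$
This is a supremum of $20$-Lipschitz functions over a set which does not depend on $c$.
\end{proof}

\subsection{The recursion}
Let $\Lambda_j(z):=2^{4-j}(z-4)^+$. If $n$ is one of the factorials $1,2,6,24,\dots$, we insert a new first term and put
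$$
\Gamma_n(c):=\big(14\chi(c),\ \Lambda_2(R_1(c)),\ \Lambda_3(R_2(c)),\ \dots\big).
$$
For all other $n\ge1$, we keep the terms in place and put
$$
\Gamma_n(c):=\big(\min\{14\chi(c),\Lambda_1(R_1(c))\},\ \Lambda_2(R_2(c)),\ \Lambda_3(R_3(c)),\ \dots\big).
$$
The decay of the slopes of $\Lambda_j$ offsets the weights in Lemma \ref{code}$(ii)$. It also shrinks the terms far down the list. Insertions are made rare so that each term can first grow enough, in the second position, to survive this loss.

Only countable suprema and infima occur in these definitions. Hence $\Gamma_n$ is measurable for the $\sigma$-fields generated by the coordinates.

\begin{proposition}\label{nopast}
Each $\Gamma_n$ takes its values in $\cs$ and, with $\ell:=2240$,
\begin{equation}\label{lip}
\|e_{\Gamma_n(c)}-e_{\Gamma_n(c')}\|_\infty\le\ell\,\|c-c'\|_\infty .
\end{equation}
Moreover, whatever $n_0\ge1$, there are no sequences $(c^n)_{n\ge n_0}$ and $(s^n)_{n\ge n_0}$ such that
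\begin{equation}\label{orbit}
s^n=\Gamma_n(c^n),\qquad\|c^n-\hat e_{s^{n+1}}\|_\infty\le\tfrac1{20},\qquad n\ge n_0 .
\end{equation}
\end{proposition}

\begin{proof}
If $\chi(c)=0$, the first term of $\Gamma_n(c)$ is zero. If $\chi(c)>0$, pick $s\in\cs_0$ with $\Delta(c,s)<2$, and let $z$ be the first index with $s_z\le2$. Then $s\in\cs^l$ for all $l\le z$. Lemma \ref{decode} gives $R_z(c)\le4$, so the term of $\Gamma_n(c)$ computed from $R_z(c)$ is zero. In both cases $\Gamma_n(c)\in\cs$.

Inequality \eqref{lip} is trivial if $\|c-c'\|_\infty\ge1/20$. If $\chi(c)=\chi(c')=0$, it follows from Lemma \ref{code}$(ii)$ with $z=1$. In the remaining case we may assume $\chi(c)>0$ and take $s,z$ as above. Then $\Delta(c',s)<3$, so Lemma \ref{decode} applies to $c$, $c'$ and $R_1,\dots,R_z$. The first terms of $\Gamma_n(c)$ and $\Gamma_n(c')$ differ by at most $280\|c-c'\|_\infty$. The terms in position $j\ge2$, up to the zero just found, differ by at most $20\cdot2^{4-j}\|c-c'\|_\infty$. Lemma \ref{code}$(ii)$ gives \eqref{lip}.

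Suppose now that \eqref{orbit} holds. Then $\chi(c^n)=1$ for all $n\ge n_0$. If the first $l$ terms of $s^{n+1}$ are at least $14$, Lemma \ref{decode} gives
\begin{equation}\label{step}
\Lambda_j(R_l(c^n))\ge2^{4-j}(s^{n+1}_l-7)\ge2^{3-j}s_l^{n+1},\qquad j\ge1 .
\end{equation}
We follow the term inserted at step $i!$, where $i\ge1$ and $i!\ge n_0$, as $n$ decreases from $i!$ to $n_0$. Its position $j(n,i)\le i$ in $s^n$ is the number of factorials in $[n,i!]$. Let $X^i_n$ be its value, so that $X^i_{i!}=14$. We prove by induction on $i$ that $X^i_n\ge14$ for $n_0\le n\le i!$.

The terms which precede $X^i_{n+1}$ in $s^{n+1}$ are of the form $X^{i'}_{n+1}$ with $i'<i$, so they are at least $14$ by the induction hypothesis. As long as $X^i_{n+1}\ge14$, \eqref{step} therefore yields
$$
X^i_n=14\ \text{ if } j(n,i)=1,\qquad X^i_n\ge2^{3-j(n,i)}X^i_{n+1}\ \text{ if } j(n,i)\ge2 .
$$
The value can only decrease from the fourth position on. By then it has been at least doubled at each of the $(i-2)\,(i-2)!$ steps with $(i-2)!<n\le(i-1)!$. After these steps at most $(i-2)!$ remain, and each divides the value by at most $2^{i-3}$. So the value never falls below $14$, which completes the induction.

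Every term of $s^{n_0}$ is one of the $X^i_{n_0}$. Hence $s^{n_0}$ has no zero term, in contradiction with $s^{n_0}\in\cs$.
\end{proof}

\section{Equations without solution}\label{nonexist}

We now work in the Brownian case. The constants $C$ in this section are absolute.

\subsection{Oscillating functions of the maximum}
Call a function \emph{$\delta$-centered} if its integral over $[i\delta,(i+1)\delta)$ vanishes for every integer $i$. Given a continuous $v:[0,\infty)\to[-1,1]$, let
\begin{equation}\label{V}
V(\tau,y):=\int_0^\infty\big(\gamma_\tau(y-z)-\gamma_\tau(y+z)\big)v(z)\,dz .
\end{equation}
This is the heat semigroup applied to the odd extension of $v$, so $|\partial_yV(\tau,y)|\le C\tau^{-1/2}$.

\begin{lemma}\label{response}
Let $g:\R\to[-1,1]$ be Borel and $\delta$-centered, and let $0<t\le\min\{1,T\}$.
\begin{itemize}
\item[$(i)$] For bounded Borel $H$, we have $|E[g(M_t)H(Y_t)]|\le C\delta t^{-1/2}\|H\|_\infty$.
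\item[$(ii)$] For progressively measurable $\theta$ with $|\theta|\le1$,
$$
\Big|E\Big[g(M_t)v(Y_t)\int_0^t\theta\,dW\Big]+\int_0^tE\big[\theta_r\,g(M_r)\,\partial_yV(t-r,Y_r)\big]dr\Big|\le C\sqrt\delta .
$$
\end{itemize}
\end{lemma}

\begin{proof}
The primitive of $g$ which vanishes at $0$ is bounded by $\delta$. By \eqref{reflection} and an integration by parts in $m$, the left-hand side of $(i)$ is at most $2\delta\|H\|_\infty\int_0^\infty z|\gamma_t''(z)|dz$. This proves $(i)$.

For $(ii)$, let $g$ at first be any bounded Borel function. Distinguishing whether or not a new maximum is reached after time $r<t$, we get $E[g(M_t)v(Y_t)|\F_r]=F(r,x_r,M_r)$, where, with $\tau=t-r$,
\begin{gather*}
F(r,x,m):=g(m)V(\tau,m-x)+\int_m^\infty g(z)\Pi_\tau(z-x)\,dz,\\
\Pi_\tau(z):=-2\int_0^\infty v(y)\gamma_\tau'(z+y)\,dy .
\end{gather*}
Thus
\begin{equation}\label{dxF}
\partial_xF(r,x,m)=-g(m)\partial_yV(\tau,m-x)-\int_m^\infty g(z)\Pi_\tau'(z-x)\,dz,
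\end{equation}
and Gaussian scaling gives
\begin{equation}\label{Pi}
\int_0^\infty|\Pi_\tau'|\le C\tau^{-1/2},\qquad\sup_{z\ge0}|\Pi_\tau'(z)|+\int_0^\infty|\Pi_\tau''|\le C\tau^{-1}.
\end{equation}
For smooth $g$, It\^o's formula identifies $\partial_xF$ as the integrand of the martingale $F(r,x_r,M_r)$. Hence
$$
E\Big[g(M_t)v(Y_t)\int_0^t\theta\,dW\Big]=\int_0^tE[\theta_r\,\partial_xF(r,x_r,M_r)]\,dr .
$$
Since $|\partial_xF|\le C\tau^{-1/2}\|g\|_\infty$ for $x\le m$, both sides are continuous under bounded pointwise convergence of $g$. The identity therefore holds for all bounded Borel $g$.

For $g$ as in the statement, the integral in \eqref{dxF} is bounded by $C\tau^{-1/2}$. After an integration by parts, \eqref{Pi} also bounds it by $C\delta\tau^{-1}$. It is thus bounded by $C\sqrt\delta\,\tau^{-3/4}$, and integration in $r$ gives $(ii)$.
\end{proof}

\subsection{Storing a code in the law}
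We treat two cases together:
$$
p=1\ \text{ and }\ \phi_t=M_t,\qquad\text{or}\qquad p=2\ \text{ and }\ \phi_t=(x_t,M_t).
$$
Let $\omega$ be a modulus for which (O$_p$) fails, and put
\begin{equation}\label{hn}
a_n:=2^{-n},\qquad h_n:=\max\Big\{\frac1{n^2},\Big(\frac{100\,\ell\,a_n}{\omega(a_n)}\Big)^p\Big\}.
\end{equation}
The integral of $r^{p-1}\omega(r)^{-p}$ over $[a_{n+1},a_n]$ is at least $2^{-p}(a_n/\omega(a_n))^p$, so $\sum_nh_n<\infty$. Also, $h_{n-1}\le4h_n$ for $n\ge2$. Let
$$
t_n:=\sum_{j\ge n}h_j,\qquad I_n:=(t_{n+1},t_n],
$$
and fix $N\ge2$ with $t_N\le\min\{1,T\}$. Note that $I_{n-1}$ comes after $I_n$ in time. On each $I_n$, let $\kappa$ be the symmetric tent function of height one which vanishes at the endpoints.

For $m\in\R$, let $\zeta_n(m)\in\Xi$ be the sequence of binary digits of the fractional part of $m$ in the positions $2^{n+2}(2i+1)$, $i\ge0$. These positions exceed $4n$, and different values of $n$ use disjoint positions. Consequently:
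\begin{itemize}
\item[(D)] On each dyadic interval of length $a_n^4$, with normalized Lebesgue measure, $\zeta_n$ has the coin-tossing law and is independent of $\zeta_j$ for each $j\ne n$.
\end{itemize}

To obtain a continuous drift, we modify $e_s\circ\zeta_n$ on a small set. By Lusin's theorem there is a closed set $Z_n\subset\R$, whose complement has measure at most $a_n^2$, such that all the functions $e_u\circ\zeta_n$, $u\in\cs_0$, have continuous restrictions to $Z_n$. By uniform approximation, this remains true of $e_s\circ\zeta_n$ for all $s\in\cs$. Let $e_{n,s}$ be the continuous function obtained from this restriction by linear interpolation across the gaps of $Z_n$. Then
\begin{equation}\label{interp}
\|e_{n,s}\|_\infty\le1,\qquad\|e_{n,s}-e_{n,s'}\|_\infty\le\|e_s-e_{s'}\|_\infty .
\end{equation}

If $p=1$, let $f_n=v_n=1$. If $p=2$, let $f_n(y)=\cos(k_ny)$ and $v_n(y)=\sin(k_ny)$, with $k_n:=h_n^{-1/2}$. The list $s$ is written into the law by the drift
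$$
\Theta(t,x,m,s):=-a_n\kappa(t)f_n(m-x)\,e_{n,s}(m),\qquad t\in I_n,\ n\ge N,
$$
with $\Theta:=0$ for $t=0$ and for $t>t_N$.

It is read back during the next interval, with a normalization which we now compute. Let $V_n$ be given by \eqref{V} with $v=v_n$. For $n>N$, $r\in I_n$ and $t\in I_{n-1}$, set
$$
\lambda_n(r,t):=E[f_n(Y_r)\partial_yV_n(t-r,Y_r)],\qquad A_n(t):=a_n\int_{I_n}\kappa(r)\lambda_n(r,t)\,dr .
$$
We have $\partial_yV_n(\tau,y)=2\gamma_\tau(y)$ if $p=1$, and $\partial_yV_n(\tau,y)=k_ne^{-k_n^2\tau/2}\cos(k_ny)$ if $p=2$. Hence
$$
\lambda_n(r,t)=\begin{cases}\sqrt{2/(\pi t)},&p=1,\\[2pt] \frac12k_ne^{-k_n^2(t-r)/2}\big(1+e^{-2k_n^2r}\big),&p=2.\end{cases}
$$
Since $t\le1$, $t-r\le5h_n$ and $e^{-5/2}/2>1/25$, in both cases
\begin{equation}\label{An}
A_n(t)\ge\rho_n:=\frac{a_nh_n^{1/p}}{50}\ge\frac{a_n}{50n^2}.
\end{equation}
Moreover, $\lambda_n$ is a function of $r$ times a function of $t$. So the probability measure
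$$
\nu_n(dr):=a_n\kappa(r)\lambda_n(r,t)A_n(t)^{-1}dr\quad\text{on }I_n
$$
does not depend on $t$. For $t\in I_{n-1}$ and $\mu\in\Pp(\R^p)$, define $c_n(t,\mu)\in\ell^\infty(\cs_0)$ by
$$
c_n(t,\mu)(u):=\frac1{A_n(t)}\int v_n(m-x)\,e_u(\zeta_n(m))\,d\mu,\qquad u\in\cs_0 .
$$
The integration variable is $(x,m)$ if $p=2$. If $p=1$ it is $m$, and neither the integrand nor $\Theta$ depends on $x$. Put $\eta_n:=C_1n^22^{-n}$, with the constant $C_1$ of the next lemma.

\begin{lemma}\label{channel}
There is an absolute constant $C_1$ with the following property. Let $r\mapsto s(r)\in\cs$ be Borel and deterministic, and let $\theta_r:=\Theta(r,x_r,M_r,s(r))$. For all $n>N$ and $t\in I_{n-1}$,
$$
\Big\|c_n(t,P^\theta\circ\phi_t^{-1})-\int_{I_n}\hat e_{s(r)}\,\nu_n(dr)\Big\|_\infty\le\eta_n,\qquad\|c_n(t,P\circ\phi_t^{-1})\|_\infty\le\eta_n,
$$
where the integral is taken coordinatewise.
\end{lemma}

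\begin{proof}
Fix $u\in\cs_0$, and let $g:=e_u\circ\zeta_n$ and $\Psi:=g(M_t)v_n(Y_t)$. By (D), $g$ is $\delta$-centered with $\delta=a_n^4$. Since $t\ge n^{-2}$, Lemma \ref{response}$(i)$ gives $|E[\Psi]|\le Cna_n^4\le Ca_n^2$. With \eqref{An}, this proves the second bound.

On $[0,t]$ we have $|\theta|\le2a_n$, so that $E[(L^\theta_r-1)^2]\le Ca_n^2$ for $r\le t$. Hence
$$
L^\theta_t-1-\int_0^t\theta\,dW=\int_0^t(L^\theta-1)\theta\,dW
$$
has norm at most $Ca_n^2$ in $L^2(P)$. Define $\theta^\circ$ like $\theta$, with $e_{s(r)}\circ\zeta_j$ in place of $e_{j,s(r)}$ for $r\in I_j$. As $P(M_r\notin Z_j)\le a_j^2r^{-1/2}$ and only indices $j\ge n-1$ occur before time $t$, we have $E[\int_0^t|\theta_r-\theta_r^\circ|^2dr]\le Ca_n^4$. These estimates and Lemma \ref{response}$(ii)$ give
\begin{align*}
E^\theta[\Psi]&=E\Big[\Psi\int_0^t\theta^\circ dW\Big]+O(a_n^2)\\
&=-\int_0^tE\big[\theta^\circ_r\,g(M_r)\,\partial_yV_n(t-r,Y_r)\big]dr+O(a_n^2).
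\end{align*}
For $r\in I_j$ with $r<t$, the integrand, together with its minus sign, equals $a_j\kappa(r)E[g_r(M_r)H_r(Y_r)]$, where
$$
g_r:=(e_{s(r)}\circ\zeta_j)(e_u\circ\zeta_n),\qquad H_r:=f_j\,\partial_yV_n(t-r,\cdot).
$$
By (D), the mean $\bar g_r$ of $g_r$ over any dyadic interval of length $\delta$ is $\langle e_{s(r)},e_u\rangle$ if $j=n$, and zero otherwise. Apply Lemma \ref{response}$(i)$ to $(g_r-\bar g_r)/2$. It shows that replacing $g_r$ by $\bar g_r$ costs at most $C\delta\int_0^tr^{-1/2}(t-r)^{-1/2}dr\le C\delta$ in total. Therefore
$$
E^\theta[\Psi]=A_n(t)\int_{I_n}\langle e_{s(r)},e_u\rangle\,\nu_n(dr)+O(a_n^2),
$$
uniformly in $u$. It remains to divide by $A_n(t)$ and use \eqref{An}.
\end{proof}

\subsection{Necessity of the integral conditions}

\begin{theorem}[Failure of Peano's theorem]\label{fail}
In the Brownian case, let $p=1$ and $\phi_t=M_t$, or $p=2$ and $\phi_t=(x_t,M_t)$. Let $\omega$ be a modulus for which (O$_p$) fails. Then there are jointly continuous functions
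$$
B,B':[0,T]\times\R^p\times\Pp(\R^p)\to[-1,1]
$$
such that $b(t,w,\mu):=B(t,\phi(t,w),\mu)$ and $b'(t,w,\mu):=B'(t,\phi(t,w),\mu)$ are drifts with modulus $\omega$, and
\begin{itemize}
\item[$(i)$] with the drift $b$, equation \eqref{sde} has no solution on any interval $[0,\tau]$, $0<\tau\le T$;
\item[$(ii)$] with the drift $b'$, it has at least two solutions.
\end{itemize}
\end{theorem}

\begin{proof}
Take $N$ so large that $\eta_n\le1/4$ for $n>N$. For $t\in I_n$, $n\ge N$, define
$$
B(t,x,m,\mu):=\Theta\big(t,x,m,\Gamma_n(c_{n+1}(t,\mu))\big),
$$
and let $B:=0$ at all other times. The variable $x$ is absent if $p=1$. For each $Q$, the coordinates of $c_{n+1}(t,Q\circ\phi_t^{-1})$ are Borel in $t$, so (A2) holds.

The map $c_{n+1}$ is continuous from $I_n\times\Pp(\R^p)$ to $\ell^\infty(\cs_0)$. By \eqref{lip} and \eqref{interp}, $B$ is jointly continuous when $t$ is in the interior of $I_n$. Continuity at $t=t_n$ and at $t=0$ follows from the bound $|B|\le a_n\kappa(t)$ on $I_n$.

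For $t\in I_n$, \eqref{lip}, \eqref{interp} and \eqref{An} give
\begin{equation}\label{Bmod}
|B(t,x,m,\mu)-B(t,x,m,\mu')|\le\ell a_n\min\Big\{1,\frac{\|\mu-\mu'\|}{\rho_{n+1}}\Big\}.
\end{equation}
As $\rho_{n+1}\le a_{n+1}$, \eqref{concave} and \eqref{hn} yield
$$
\omega(\rho_{n+1})\ge\frac{\omega(a_{n+1})h_{n+1}^{1/p}}{50}\ge2\ell a_{n+1}=\ell a_n .
$$
By \eqref{concave} again, the right-hand side of \eqref{Bmod} is at most $\omega(\|\mu-\mu'\|)$.

Suppose that $Q$ is a solution on $[0,\tau]$. For $r\in I_n\cap[0,\tau]$, $n\ge N$, put
$$
c(r):=c_{n+1}(r,Q\circ\phi_r^{-1}),\qquad s(r):=\Gamma_n(c(r)),
$$
and let $s(r)$ be the zero sequence $\mathbf 0$ at other times. Up to time $\tau$ we then have $Q=P^\theta$, with $\theta$ as in Lemma \ref{channel}. For all $n\ge N$ with $t_n\le\tau$, that lemma gives
\begin{equation}\label{read}
\Big\|c(t)-\int_{I_{n+1}}\hat e_{s(r)}\,\nu_{n+1}(dr)\Big\|_\infty\le\eta_{n+1},\qquad t\in I_n .
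\end{equation}
The integral does not depend on $t$, so $c$ oscillates by at most $2\eta_{n+1}$ on $I_n$. Using this on $I_{n+1}$, together with \eqref{lip}, we get
$$
\|\hat e_{s(r)}-\hat e_{s(t_{n+1})}\|_\infty\le2\ell\eta_{n+2},\qquad r\in I_{n+1}.
$$
Let $c^n:=c(t_n)$ and $s^n:=s(t_n)=\Gamma_n(c^n)$. Then \eqref{read} implies
$$
\|c^n-\hat e_{s^{n+1}}\|_\infty\le\eta_{n+1}+2\ell\eta_{n+2}\longrightarrow0 .
$$
Thus \eqref{orbit} holds for some $n_0$, which contradicts Proposition \ref{nopast}. This proves $(i)$.

For $(ii)$, note that $|e_{\mathbf 0}|=1$, so $\hat e_{\mathbf 0}(\mathbf 0)=1$. For $t\in I_n$, $n\ge N$, define
$$
B'(t,x,m,\mu):=\Theta(t,x,m,\mathbf 0)\min\big\{1,\big(2c_{n+1}(t,\mu)(\mathbf 0)-\tfrac12\big)^+\big\},
$$
and let $B':=0$ at other times. Measurability, continuity and \eqref{Bmod} are checked as for $B$. Let $\theta_r:=\Theta(r,x_r,M_r,\mathbf 0)$. By Lemma \ref{channel}, the last factor in $B'$ equals $0$ for $\mu=P\circ\phi_t^{-1}$ and $1$ for $\mu=P^\theta\circ\phi_t^{-1}$. Hence $P$ and $P^\theta$ are distinct solutions.
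\end{proof}

\begin{theorem}[Characterization of existence and uniqueness]\label{main}
Consider the Brownian case and a modulus $\omega$. Let $p=1$ if $\phi_t=M_t$, and $p=2$ if $\phi_t=(x_t,M_t)$ or $\phi_t=x_{\cdot\wedge t}$. The following are equivalent.
\begin{itemize}
\item[$(i)$] Condition (O$_p$) holds.
\item[$(ii)$] For every bounded drift with modulus $\omega$, \eqref{sde} has at least one solution.
\item[$(iii)$] For every bounded drift with modulus $\omega$, \eqref{sde} has at most one solution.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{osgood} for $p=1$ and Proposition \ref{general} for $p=2$, $(i)$ implies $(ii)$ and $(iii)$. Theorem \ref{fail} gives both converses for $M_t$ and $(x_t,M_t)$. Finally, the law of $(x_t,M_t)$ is the image of the law of $x_{\cdot\wedge t}$ under $w\mapsto(w_T,\max_{r\le T}w_r)$. Taking images does not increase the total variation distance, so the two examples for the pair also serve for the stopped path.
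\end{proof}

\noindent{\bf Final remark.} In the Brownian case, suppose that the controlled drift of \cite{DH} is bounded and depends on the law of the running maximum, with a modulus $\omega$ that is uniform in the action. Under (O$_1$), Theorem \ref{osgood} defines the controlled law $P^u$ for every admissible control $u$. Without (O$_1$), Theorem \ref{fail} shows that $P^u$, and with it the payoff, may be undefined for every control. We have not determined whether (O$_1$) remains sufficient for the maximum under a general coefficient $\sigma$ satisfying (A1). In that setting we only have the sufficient condition (O$_2$).

\end{document}
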